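# A Tangent-Plane Proof of the Efficiency Estimate for the PAPC Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the $O(1/N)$ ergodic gap bound of Drori, Sabach and Teboulle for the PAPC algorithm on convex-concave saddle-point problems with a smooth primal term and bilinear coupling. The constant and the step-size conditions, $\tau L_f\le 1$ and $\sigma\tau\sum_i\|A_i\|^2\le 1$, are the original ones. These conditions make one auxiliary function convex, and the gap at each iteration lies below the difference of two consecutive tangent planes of that function. No three-point inequality or identity is needed. When a saddle-point exists, the same planes yield convergence of the iterates.

**Keywords:** Saddle-point problems, primal-dual methods, iteration complexity, tangent planes.

## 1 Introduction

This note concerns the Proximal Alternating Predictor Corrector (PAPC) method of Drori, Sabach and Teboulle [8]. The method finds a saddle-point of a function made of a smooth convex term, a bilinear coupling and a nonsmooth concave term, see Section 2. The iteration appeared earlier in [12] for least squares problems, and in [4]. The main result of [8] bounds the gap between the averaged iterates and an arbitrary test point by an explicit multiple of $1/N$, under the step-size conditions (2.4) below.

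Three lines of argument lead to bounds of this type. The first is that of [8]. The primal and dual steps are estimated separately, using a three-point inequality for the smooth term, a proximal inequality, an identity that removes the predictor, and the Pythagoras identity in each variable.

The second views PAPC as a preconditioned forward-backward method [5, 6]. The short general argument of Lu and Yang [13, Theorem 2] then applies. The shortest derivation written for PAPC that we know, due to Dai and Yan [7, Section 5.4.1], has this form. It still needs the three-point inequality and the Pythagoras identity, and it leaves residual squares to be controlled. By controlling them, [7] also obtains $O(1/N)$ bounds, with other constants, for larger step sizes that we do not treat.

The third line is the closest to ours. Jiang and Vandenberghe [9, Section 5.1] subtract the smooth term from a primal-dual kernel, and thereby turn the related Condat–Vũ algorithm into a Bregman proximal point method. The customary analysis of such methods passes through the three-point identity of Chen and Teboulle [3].

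We combine the subtraction device of [9] with the preconditioner of [5], and work with the tangent planes $\ell_k$ of the resulting convex function $\varphi$ instead of distances. The gap $\Gamma_k$ at iteration $k$ is a concave function of the test point. The PAPC updates are exactly the optimality conditions for maximizing $\Gamma_k+\ell_{k-1}-\ell_k$, and the maximal value is nonpositive because $\varphi$ lies above $\ell_{k-1}$. Hence

$$\Gamma_1+\cdots+\Gamma_N\le \ell_N-\ell_0\le\varphi-\ell_0,$$

and the theorem follows. No square is expanded and no residual term has to be absorbed. Section 3 gives the complete argument, and Remark 3.1 separates what is new from what is borrowed.

**Notation.** We write $w=(u,v)$ and $w^k=(u^k,v^k)$. For a symmetric matrix $M$ we put $\|z\|_M^2:=\langle z,Mz\rangle$. The symbol $\partial$ denotes the subdifferential of a convex function and the superdifferential of a concave one. Inequalities between functions are pointwise.

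## 2 The Model and The PAPC Algorithm

We use the setting and the symbols of [8].

### 2.1 The Saddle-Point Model

The problem is

$$\text{(M)}\qquad \min_{u\in\mathbb{R}^n}\max_{v\in\mathbb{R}^d}\ \{K(u,v):=f(u)+\langle u,\mathcal{A}v\rangle-g(v)\},$$

where $v=(v_1,\dots,v_m)$ with $v_i\in\mathbb{R}^{d_i}$, and:

(i) $f:\mathbb{R}^n\to\mathbb{R}$ is convex and differentiable, and $\nabla f$ is $L_f$-Lipschitz.

(ii) $g(v)=\sum_{i=1}^m g_i(v_i)$, with each $g_i:\mathbb{R}^{d_i}\to(-\infty,+\infty]$ proper, lower semicontinuous and convex.

(iii) $\mathcal{A}v=\sum_{i=1}^m A_iv_i$, with each $A_i:\mathbb{R}^{d_i}\to\mathbb{R}^n$ linear.

### 2.2 The Algorithm

Given $\tau,\sigma_1,\dots,\sigma_m>0$, let $S:=\operatorname{Diag}[\sigma_1^{-1}I_{d_1},\dots,\sigma_m^{-1}I_{d_m}]$ and

$$\operatorname{prox}_S^g(x):=\operatorname{argmin}_y\left\{g(y)+\tfrac12\|y-x\|_S^2\right\}.$$

> **PAPC**
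>
> **Initialization.** Any $(u^0,v^0)\in\mathbb{R}^n\times\mathbb{R}^d$.
>
> **General Step** ($k=1,2,\dots$).
>
> $$p^k=u^{k-1}-\tau\left(\mathcal{A}v^{k-1}+\nabla f(u^{k-1})\right),\tag{2.1}$$
>
> $$v^k=\operatorname{prox}_S^g\left(v^{k-1}+S^{-1}\mathcal{A}^Tp^k\right),\tag{2.2}$$
>
> $$u^k=u^{k-1}-\tau\left(\mathcal{A}v^k+\nabla f(u^{k-1})\right).\tag{2.3}$$

### 2.3 The Step-Size Assumption

Let $\sigma:=\max_i\sigma_i$ and $G:=S-\tau\mathcal{A}^T\mathcal{A}$. Throughout, we assume that

$$\tau L_f\le1\qquad\text{and}\qquad\sigma\tau\sum_{i=1}^m\|A_i\|^2\le1.\tag{2.4}$$

The existence of a saddle-point is assumed only where stated.

## 3 Convergence Results via Tangent Planes

Besides the Cauchy–Schwarz and Jensen inequalities, the proof of the main theorem uses two textbook facts.

**Fact 1 - Tangent planes:** A differentiable function with monotone gradient is convex, and a differentiable convex function lies above its tangent planes.

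**Fact 2 - Optimality conditions:** A concave function is maximized at any point where zero is a supergradient. Also, $z=\operatorname{prox}_S^g(x)$ if and only if $S(x-z)\in\partial g(z)$.

Define

$$\varphi(w):=\frac1{2\tau}\|u-u^0\|^2+\frac12\|v-v^0\|_G^2-f(u),\qquad \ell_k(w):=\varphi(w^k)+\langle\nabla\varphi(w^k),w-w^k\rangle,$$

and, for $k\ge1$,

$$\Gamma_k(w):=K(u^k,v)-K(u,v^k).$$

Since $v^k\in\operatorname{dom}g$ for $k\ge 1$, the function $\Gamma_k$ takes values in $[-\infty,\infty)$, and $\Gamma_k(w^k)=0$.

**Lemma 3.1.** *Under (2.4), $G$ is positive semidefinite and $\varphi$ is convex.*

*Proof.* By Cauchy–Schwarz,

$$\tau\|\mathcal{A}v\|^2\le\tau\Big(\sum_i\|A_i\|^2\Big)\|v\|^2\le\sigma^{-1}\|v\|^2\le\|v\|_S^2,$$

so $G\succeq0$. Then $\langle\nabla\varphi(w)-\nabla\varphi(w'),w-w'\rangle\ge(\tau^{-1}-L_f)\|u-u'\|^2+\|v-v'\|_G^2\ge0$, and Fact 1 applies. □

**Lemma 3.2.** *Under (2.4), for every $k\ge1$,*

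$$\Gamma_k+\ell_{k-1}-\ell_k\ \le\ \ell_{k-1}(w^k)-\varphi(w^k)\ \le\ 0.\tag{3.1}$$

*Proof.* The function $\Psi:=\Gamma_k+\ell_{k-1}-\ell_k$ is an affine function minus $f(u)+g(v)$, so it is concave and separable in $u$ and $v$. Steps (2.1) and (2.3) give $p^k=u^k-\tau\mathcal{A}(v^{k-1}-v^k)$. Therefore

$$\begin{aligned}
\nabla_u\Psi(w^k)&=-\nabla f(u^k)-\mathcal{A}v^k+\tau^{-1}(u^{k-1}-u^k)-\nabla f(u^{k-1})+\nabla f(u^k)=0&&\text{by (2.3)},\\
\partial_v\Psi(w^k)&=\mathcal{A}^Tu^k-\partial g(v^k)+G(v^{k-1}-v^k)\\
&=\mathcal{A}^Tp^k-\partial g(v^k)+S(v^{k-1}-v^k)\ni0&&\text{by (2.2)}.
\end{aligned}$$

Hence $\Psi\le\Psi(w^k)=\ell_{k-1}(w^k)-\varphi(w^k)$, and this is nonpositive because $\varphi$ is convex. □

We can now prove [8, Theorem 3.1]. Let $\bar u^N:=\frac1N\sum_{k=1}^Nu^k$ and $\bar v^N:=\frac1N\sum_{k=1}^Nv^k$.

**Theorem 3.1.** *Let $\{(p^k,v^k,u^k)\}$ be generated by PAPC for problem (M), with step sizes satisfying (2.4). Then $G\succeq0$, and for all $N\ge1$, $u\in\mathbb{R}^n$ and $v\in\mathbb{R}^d$,*

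$$K(\bar u^N,v)-K(u,\bar v^N)\le\frac{\tau^{-1}\|u-u^0\|^2+\|v-v^0\|_G^2}{2N}.$$

*Proof.* Lemma 3.1 gives $G\succeq0$. If $g(v)=+\infty$, the left side is $-\infty$. Otherwise, Jensen's inequality and (3.1) give

$$N\left(K(\bar u^N,v)-K(u,\bar v^N)\right)\le\sum_{k=1}^N\Gamma_k(w)\le\ell_N(w)-\ell_0(w)\le\varphi(w)+f(u).$$

The last step uses $\ell_N\le\varphi$ and $-\ell_0(w)=f(u^0)+\langle\nabla f(u^0),u-u^0\rangle\le f(u)$, both by Fact 1. By definition, $\varphi(w)+f(u)=\frac1{2\tau}\|u-u^0\|^2+\frac12\|v-v^0\|_G^2$. □

**Remark 3.1.** The contribution is the derivation, not the inequality. Since $\varphi-\ell_k$ is the Bregman distance to $w^k$, (3.1) is the usual Bregman proximal inequality for the kernel $\varphi$. We have not found this kernel used for PAPC, but it is a direct combination of [5] and [9]. Using the convexity of a kernel minus $f$ in place of the descent lemma is the viewpoint of [1]. Evaluating the previous affine model at the new iterate is familiar from dual averaging [15] and from the "be the leader" argument [10].

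Relative to [7, 8, 13], the proof removes the three-point inequality, the Pythagoras identity and the residual squares. Relative to a Bregman analysis modeled on [9], the saving is smaller: it removes the three-point identity, because a concave function only has to be evaluated at its maximizer.

**Remark 3.2.** The step sizes enter only through the convexity of $\varphi$, so $\tau L_f\le1$ and $G\succeq0$ suffice. Keeping $\ell_0$ in the last step gives the slightly sharper bound $(\varphi(w)-\ell_0(w))/N$.

The proof of the main theorem is complete. We close by recovering the two corollaries drawn in [8]. The first is immediate from Theorem 3.1.

**Corollary 3.1.** *Assume (2.4). Let $B\subset\mathbb{R}^n\times\mathbb{R}^d$ be nonempty and bounded, and let $C:=\frac12\sup_{w\in B}\{\tau^{-1}\|u-u^0\|^2+\|v-v^0\|_G^2\}$. Then, for every $\varepsilon>0$ and every integer $N\ge\max\{1,C/\varepsilon\}$,*

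$$\sup_{w\in B}\left\{K(\bar u^N,v)-K(u,\bar v^N)\right\}\le\varepsilon.$$

When the primal and dual solution sets are nonempty and compact, taking $B$ to be their product gives the $O(1/\varepsilon)$ estimate of [8].

The second corollary is stated in [8] with strict inequalities in (2.4). Convergence is now known for a larger range of step sizes [4, 6, 11], and we include it to show that (3.1) also handles equality. As in the analysis of degenerate preconditioners [2], we follow a reduced variable, here $\xi^k:=\nabla\varphi(w^k)$.

**Corollary 3.2.** *If (2.4) holds and $K$ has a saddle-point, then $\{w^k\}$ converges to a saddle-point of $K$.*

*Proof.* Put $D_k:=\varphi-\ell_k\ge0$. The function $\varphi$ is convex and its gradient is Lipschitz with some constant $M>0$. A standard inequality for such functions [14, Theorem 2.1.5] states that

$$\|\nabla\varphi(w)-\xi^k\|^2\le2M\,D_k(w)\qquad\text{for all }w.\tag{3.2}$$

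With $x:=u^{k-1}-\tau\nabla f(u^{k-1})$, the algorithm reads

$$v^k=\operatorname{prox}_S^g\left(S^{-1}(Gv^{k-1}+\mathcal{A}^Tx)\right),\qquad u^k=x-\tau\mathcal{A}v^k.$$

Since $\xi^{k-1}=\left(\tau^{-1}(x-u^0),\,Gv^{k-1}-Gv^0\right)$, we have $w^k=T(\xi^{k-1})$ for a continuous map $T$ that is defined on the whole space and does not depend on $k$.

For any saddle-point $w^*$ we have $\Gamma_k(w^*)\ge0$, so (3.1) gives

$$D_k(w^*)+D_{k-1}(w^k)\le D_{k-1}(w^*).$$

Thus $D_k(w^*)$ is nonincreasing and $D_{k-1}(w^k)\to0$. By (3.2), $\{\xi^k\}$ is bounded and $\xi^k-\xi^{k-1}\to0$. Hence $\{w^k\}$ is bounded too, and some subsequence converges to a point $\tilde w$.

The first inequality in (3.1) can be written as $\Gamma_k(w)\le\langle\xi^k-\xi^{k-1},w-w^k\rangle$, and the right side tends to zero. By lower semicontinuity of $g$, we get $K(\tilde u,v)\le K(u,\tilde v)$ for all $u$ and all $v\in\operatorname{dom}g$. So $\tilde w$ is a saddle-point.

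The sequence $D_k(\tilde w)$ is therefore nonincreasing, and by continuity it tends to zero along the subsequence. Hence $D_k(\tilde w)\to0$, and (3.2) gives $\xi^k\to\nabla\varphi(\tilde w)$. Thus $w^k=T(\xi^{k-1})$ converges, and its limit must be $\tilde w$. □

## References

[1] H. H. Bauschke, J. Bolte, and M. Teboulle. A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications. *Math. Oper. Res.*, 42(2):330–348, 2017.

[2] K. Bredies, E. Chenchene, D. A. Lorenz, and E. Naldi. Degenerate preconditioned proximal point algorithms. arXiv:2109.11481, 2021.

[3] G. Chen and M. Teboulle. Convergence analysis of a proximal-like minimization algorithm using Bregman functions. *SIAM J. Optim.*, 3(3):538–543, 1993.

[4] P. Chen, J. Huang, and X. Zhang. A primal-dual fixed point algorithm for convex separable minimization with applications to image restoration. *Inverse Problems*, 29(2):025011, 2013.

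[5] P. L. Combettes, L. Condat, J.-C. Pesquet, and B. C. Vũ. A forward-backward view of some primal-dual optimization methods in image recovery. In *Proc. IEEE ICIP*, 2014.

[6] L. Condat, D. Kitahara, A. Contreras, and A. Hirabayashi. Proximal splitting algorithms for convex optimization: a tour of recent advances, with new twists. *SIAM Review*, 65(2):375–435, 2023.

[7] S. Dai and M. Yan. Unified ergodic primal-dual gap rates with unhalved primal stepsizes. arXiv:2606.21482, 2026.

[8] Y. Drori, S. Sabach, and M. Teboulle. A simple algorithm for a class of nonsmooth convex-concave saddle-point problems. *Oper. Res. Lett.*, 43(2):209–214, 2015.

[9] X. Jiang and L. Vandenberghe. Bregman three-operator splitting methods. arXiv:2203.00252, 2022.

[10] A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *J. Comput. System Sci.*, 71(3):291–307, 2005.

[11] Z. Li and M. Yan. New convergence analysis of a primal-dual algorithm with large stepsizes. *Adv. Comput. Math.*, 47:9, 2021.

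[12] I. Loris and C. Verhoeven. On a generalization of the iterative soft-thresholding algorithm for the case of non-separable penalty. *Inverse Problems*, 27(12):125007, 2011.

[13] H. Lu and J. Yang. On a unified and simplified proof for the ergodic convergence rates of PPM, PDHG and ADMM. arXiv:2305.02165, 2023.

[14] Y. Nesterov. *Introductory Lectures on Convex Optimization: A Basic Course.* Kluwer, Boston, 2004.

[15] Y. Nesterov. Primal-dual subgradient methods for convex problems. *Math. Programming*, 120(1):221–259, 2009.
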